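# Procrastinating in Real Time: Anytime Algorithm Configuration on Arbitrary Streams with $1+\varepsilon$ Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm configuration procedures with runtime guarantees, such as Structured Procrastination with Confidence, assume a fixed input distribution and a training period. We remove both assumptions. Instances arrive at arbitrary times and have arbitrary, unknown, possibly infinite runtimes under each of $n$ configurations. Runs may be suspended and resumed, every instance must be solved, and the cost is the total delay from arrival to solution. Running all configurations side by side can require an $n$ times faster processor to keep up with the best one. We show that a $1+\varepsilon$ times faster processor suffices, and we determine the price in delay as a function of $n$, up to logarithmic factors.

Our deterministic procedure is within a factor $O(n^2\varepsilon^{-1}\log(1/\varepsilon))$ of the best configuration under least-attained-service scheduling, and a factor $\Omega(n^2/\varepsilon)$ is necessary. For fixed $\varepsilon$, and against the best configuration with a clairvoyant scheduler, the optimal factor is $\Theta(n^2)$ for deterministic procedures. For randomized procedures facing an oblivious adversary it is $\widetilde\Theta(n)$, and up to logarithms $n$ then enters only through an additive term. A single procedure also competes with every member of a countably infinite pool, within a factor depending only on that member's index and $\varepsilon$.

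## 1 Introduction

Algorithm configuration asks which parameter setting makes a solver fastest on the inputs it will face. Kleinberg, Leyton-Brown and Lucier [13] gave the problem worst-case guarantees through Structured Procrastination, which postpones long runs in favor of short ones. Kleinberg, Leyton-Brown, Lucier and Graham [14] made the method adaptive, while keeping it anytime, in Structured Procrastination with Confidence (SPC). Other work has sharpened the bounds and treated infinite pools and utility objectives [7, 8, 21–23].

These procedures draw instances from a fixed distribution whenever they want one, and postponing an instance is free. A deployed solver is in a different position. Its workload changes, it does not control arrivals, and somebody is waiting for each postponed instance. Time lost to a bad configuration also delays the instances that arrive later. If the best configuration keeps the processor fully busy, the resulting queue may never drain.

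Can a procedure that does not know the best configuration sustain every workload that this configuration can sustain? We show that it can, given an arbitrarily small amount of spare capacity.

### 1.1 Parallel Portfolios and Nonclairvoyant Scheduling

Two special cases are well understood. With one instance and $n$ configurations, the best worst-case approach is to share the processor equally, losing a factor $n$ [3, 11]. Levin's universal search [16] does the same for infinitely many programs. On a stream, this approach can multiply the load by $n$. Unless the processor is $n$ times faster, the delay can then exceed that of the best configuration by an unbounded factor.

With one configuration and many instances, the problem is nonclairvoyant scheduling. At equal speeds, no scheduler is within a constant factor of the clairvoyant optimum, even with randomization [17]. Kalyanasundaram and Pruhs [10] showed that speed $1+\varepsilon$ gives a factor $1+1/\varepsilon$. Their scheduler always serves the instances that have received the least work, and so is a continuous counterpart of the procrastination queue.

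We know of no earlier guarantee at speed $1+\varepsilon$ for arbitrary streams when both the runtimes and the right configuration are unknown.

### 1.2 Our Contributions

Let $\mathrm{OPT}$ be the total delay of the best configuration at unit speed with a clairvoyant scheduler, and let $L\le\mathrm{OPT}$ be its total runtime. Let $\mathrm{LAS}$ be the best total delay of a configuration under least-attained-service scheduling. Our procedures have speed $1+\varepsilon$ and may preempt runs freely. The input is fixed before any random choices are made.

| Procedure | Total delay on every input | Unavoidable on some input |
|---|---|---|
| Deterministic | $O(n^2\varepsilon^{-1}\log\frac1\varepsilon)\,\mathrm{LAS}$ | $\Omega(n^2/\varepsilon)\,\mathrm{LAS}$ |
| Deterministic | $O(n^2\varepsilon^{-2}\log\frac1\varepsilon)\,\mathrm{OPT}$ | $\Omega(n^2/\varepsilon)\,\mathrm{OPT}$ |
| Randomized, in expectation | $O(\varepsilon^{-8}\log^3 n)\,(\mathrm{OPT}+nL/\varepsilon^2)$ | $\Omega(\mathrm{OPT}+nL)$ |

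The deterministic price is quadratic in $n$, although a single instance costs only a linear factor. Randomization removes almost all of this price on congested streams. For fixed $\varepsilon$, whenever $\mathrm{OPT}\ge nL$, the randomized factor is $O(\log^3 n)$. The deterministic lower bound holds even on such streams.

We also show that randomized procedures must lose $\Omega(n/\sqrt\varepsilon)$ for large $n$ and small $\varepsilon$, so polynomial dependence on $1/\varepsilon$ is necessary. We do not determine its exponent.

Finally, we obtain a real-time form of universal search. For any enumeration of configurations, one deterministic procedure at speed $1+\varepsilon$ is within a constant factor of the optimal delay of each. The configuration-dependent constant multiplies the delay and leaves the required speed unchanged.

### 1.3 Other Related Work

Online algorithm selection has been studied with total runtime as the objective and without arrival times. The regret bound of Gagliolo and Schmidhuber [6] depends on a finite bound on the losses of all arms. Streeter, Golovin and Smith [19] and Tornede, Bengs and Hüllermeier [20] impose a fixed timeout. Queueing bandits [5, 15] do have arrivals, but assume that service succeeds independently in each time slot. Hutter [9] reduces Levin's multiplicative constant by searching for proofs about programs, whereas we treat solvers as black boxes.

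Several of our tools are borrowed. Cycling through algorithms with doubling budgets is classical [3, 11]. Using unfinished runs to bound a configuration's cost from below comes from [13, 14]. Our sampling lemma uses Kingman's martingale method [12]. The lower bounds prolong a backlog with a stream of short instances, as in [17], and one of them uses the information-theoretic calculation of [2].

## 2 Model

There are $n\ge2$ configurations and a finite, nonempty set of instances. Instance $j$ has a release time $r_j\ge0$ and a runtime $R(i,j)\in[1,\infty]$ under configuration $i$. Our unit of time is the minimum runtime $\kappa_0$ of [14]. The input is arbitrary but fixed in advance. Logarithms are base 2.

A procedure learns of $j$ at time $r_j$. It has one processor of speed $1+\varepsilon$, where $0<\varepsilon\le1/2$, which it may divide among runs in any way. Runs may be suspended, resumed, abandoned or repeated. A run of $i$ on $j$ finishes, and solves $j$, once it has received $R(i,j)$ units of work. The procedure observes only whether a run has finished. We count only solver time.

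The *delay* of an instance is the time from its release until it is solved. Each released, unsolved instance accrues *cost* at rate one, and $\mathrm{ALG}$ denotes the total cost. We will often use the fact that the ages of unsolved instances sum to the cost that they have accrued so far. Our procedures do not know the number of instances, so their guarantees apply to every prefix of a stream.

The *least-attained-service rule* runs one configuration and shares the processor equally among the unsolved instances that have received the least work.

**Definition 2.1.** For configuration $i$, let $L_i=\sum_jR(i,j)$. Let $\mathrm{OPT}_i$ be the minimum cost of a unit-speed schedule that uses only $i$ and knows the whole input. Let $\mathrm{LAS}_i$ be the cost of the least-attained-service rule with $i$ at unit speed.

Clearly $1\le L_i\le\mathrm{OPT}_i\le\mathrm{LAS}_i$. Bounds in terms of $i$ are vacuous if $L_i=\infty$. We use three known facts.

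**Fact 2.2** [18]. Always serving the instance with the shortest remaining runtime minimizes cost.

**Fact 2.3** [10]. For $\delta,\sigma>0$, the least-attained-service rule at speed $(1+\delta)\sigma$ costs at most $1+1/\delta$ times the optimum at speed $\sigma$.

**Fact 2.4.** Deleting instances cannot increase $\mathrm{OPT}_i$ or $\mathrm{LAS}_i$.

To see the last claim for $\mathrm{LAS}_i$, truncate all runtimes at $R(i,j)$. The rule gives priority to the truncated work, and it solves $j$ at the first time after $r_j$ when that work is exhausted. Deleting instances cannot make this time later.

## 3 Real-Time Procrastination

### 3.1 Description of the algorithm

The procedure has two components. The *foreground*, at speed 1, serves new arrivals with the current configuration. The *background*, at speed $\varepsilon$, serves instances left behind by earlier configurations. Keeping them apart ensures that a good configuration is not blamed for an inherited backlog.

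The background holds *batches*. A batch is a set of instances together with a *date* $\tau$ and an integer *width* $w\ge1$. The *age* of $j$ in the batch is $a_j=\tau-r_j>0$, and it does not change as time passes. A *scale* is a number $x\in\{2^z:z\in\mathbb Z\}$. At scale $x$ the batch has $w$ *cells*:
$$\{j\text{ unsolved}:(b-1)x<a_j\le bx\},\qquad b=1,\dots,w.$$
A batch goes through the scales in increasing order, starting from the first at which some cell is nonempty. At each scale it goes through its nonempty cells in turn.

An *attempt* on a cell at scale $x$ starts a fresh run of the current configuration on each instance in the cell. The unfinished runs share the background equally until all finish or $4x$ units of work have been used. The *charge* of the attempt is $x$ times the number of instances that it leaves unsolved.

**Algorithm 1 (Real-Time Procrastination).** Let $d=\lceil\log(192/\varepsilon)\rceil$. For *epochs* $k=1,2,\dots$, with budget $\Phi_k=2^k$:

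1. If $k>d$, merge all unsolved instances released before the end of epoch $k-d$ into one batch. Its date is the end of that epoch and its width is $nd$.
2. Return every batch to its first scale.
3. For $i=1,\dots,n$, run a *stint* with configuration $i$:
   - The foreground applies the least-attained-service rule to the instances released during the stint.
   - The background repeatedly attempts the next cell of a batch whose current scale is smallest.
   - The stint ends when its foreground has accrued cost $\Phi_k$, or when an attempt finishes and brings the stint's total charge above $4\Phi_k$.
   - The unsolved foreground instances then become a new batch, of width 1 and dated at the end of the stint.

An attempt that ends a stint, or is in progress when a stint ends, is *discarded*. All other attempts are *accepted*. A batch moves past a nonempty cell only after an accepted attempt on it. An instance released exactly when a stint ends belongs to the next stint.

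**Example 3.1.** Suppose one instance arrives per unit of time, one configuration always takes time 1, and the others never finish. Sharing the processor among all configurations makes the queue grow without bound. In Algorithm 1, a bad stint leaves $O(\sqrt{\Phi_k})$ instances behind, so an epoch leaves $O(n\sqrt{\Phi_k})$. The good configuration could clear these at speed $\varepsilon$ with cost $O(n^2\Phi_k/\varepsilon)$. Trying every configuration on every one of them would cost another factor $n$. Charges avoid this loss by rejecting bad configurations on small parts of the backlog.

### 3.2 Justification of the stopping rule

A stint ends only when it has proved a lower bound on the cost of its configuration. The instances in a cell were released close together. If many survive an attempt, then many must have long delays in every schedule.

**Lemma 3.2.** Let $f_j$ be the delays in any unit-speed schedule using configuration $i$. An attempt with $i$ on a cell $V$ at scale $x$ leaves at most $2\,|\{j\in V:f_j>x\}|$ instances unsolved.

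Summing over scales turns these counts into total delay.

**Lemma 3.3.** If $\mathrm{LAS}_i<\Phi_k$, then the stint of configuration $i$ in epoch $k$, once begun, never ends.

### 3.3 Delay analysis

**Theorem 3.4.** On every input and for every configuration $i$, Algorithm 1 satisfies
$$\mathrm{ALG}=O\!\left(\frac{n^2}{\varepsilon}\log\frac1\varepsilon\right)\mathrm{LAS}_i.$$
A rescaled version, also deterministic and of speed at most $1+\varepsilon$, satisfies $\mathrm{ALG}=O(n^2\varepsilon^{-2}\log(1/\varepsilon))\,\mathrm{OPT}_i$.

Let $C_k$ be the cost accrued by the end of epoch $k$, or in total if that epoch never ends. Set $C_k=0$ for $k\le0$. The theorem rests on the following recurrence, which holds for arbitrary runtimes.

**Lemma 3.5.** For every epoch $k$ that begins,
$$C_k\le C_{k-1}+\frac{193\,n^2d}{\varepsilon}\,\Phi_k+\frac{48}{\varepsilon}\,C_{k-d}.$$

An epoch contains only $O(nd)$ attempts at each scale. Any instance that waits through them either has a large age or has generated a charge, and the budgets control both. Merging old batches keeps the number of cells bounded, so the result does not depend on the length of the stream or the range of runtimes. The proofs are in Appendix A.

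## 4 Handling Many Configurations

When $n$ is large, we would like to test the configurations simultaneously. We can do this by giving each one a random fraction of the arrivals and the same fraction of the processor.

**Theorem 4.1.** There is a randomized procedure of speed $1+\varepsilon$ such that, on every input and for every configuration $i$,
$$\mathrm E[\mathrm{ALG}]=O\!\left(\frac{\log^3n}{\varepsilon^8}\right)\left(\mathrm{OPT}_i+\frac{nL_i}{\varepsilon^2}\right).$$

Cost is the integral of the queue length. The term $nL_i$ therefore corresponds to $n$ additional waiting instances during the time when configuration $i$ would be busy.

The proof uses three lemmas. Fix the comparison configuration $i$, write $R_j=R(i,j)$, and drop the subscripts from $\mathrm{OPT}_i$ and $L_i$. The first lemma says that a random sample of the stream can be served on a proportionally slower processor, however bursty the arrivals and however uneven the runtimes.

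**Lemma 4.2.** Let $\rho>0$ and $0<\delta\le1$. Keep each instance independently with probability $\min(\rho,1)$. The expected optimal cost of the kept instances at speed $(1+\delta)\rho$ is at most $\rho\,\mathrm{OPT}+14L/\delta^2$.

To measure the difficulty of a backlog $U$, let $h_U(\theta)=|\{j\in U:R_j>\theta\}|$ and define
$$Q(U)=\sum_{j,l\in U}\min(R_j,R_l)=\int_0^\infty h_U(\theta)^2\,d\theta.$$
This is the cost of starting all of $U$ together and sharing a unit-speed processor equally. By Cauchy–Schwarz,
$$Q(U_1\cup\dots\cup U_b)\le b\,\big(Q(U_1)+\dots+Q(U_b)\big).\tag{1}$$

**Lemma 4.3.** Suppose the instances of $U$ are released by time $\tau$, and let $A=\sum_{j\in U}(\tau-r_j)$. If a schedule of speed $\sigma$ using configuration $i$ solves them with total delay $Y$, then $Q(U)\le4\sigma(A+Y)$.

The third lemma clears a backlog without knowing which configuration to use.

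**Lemma 4.4.** There is a randomized unit-speed procedure, not depending on $i$, with the following property. If it is handed the instances of $U$ online at any fixed times, their expected total delay from those times is $O(Q(U)+nL\log n)$.

Now suppose the configurations are numbered $1,2,3,\dots$ without end. Applying Algorithm 1 to initial segments of the list gives the following.

**Theorem 4.5.** For a countably infinite pool, there is a deterministic procedure of speed $1+\varepsilon$ such that, on every input and for every $i$,
$$\mathrm{ALG}\le(2i/\varepsilon)^{O(\log 2i)}\,\mathrm{OPT}_i.$$

The procedures and proofs are in Appendix B.

## 5 Lower Bounds

The first bound shows that Algorithm 1 is optimal up to the factor $\log(1/\varepsilon)$. It also shows that no additive multiple of $L_i$ helps a deterministic procedure.

**Theorem 5.1.** For every deterministic procedure of speed $1+\varepsilon$ and every $\lambda\ge0$, there are an input and a configuration $i$ with $L_i<\infty$ such that
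$$\mathrm{ALG}\ge\frac{n^2}{5000\,\varepsilon}\,(\mathrm{LAS}_i+\lambda L_i).$$

While a backlog builds up, some configuration receives at most a $1/n$ share of the work. Cost is quadratic in the size of a backlog, so the evidence against that configuration amounts to only about a $1/n^2$ share of the procedure's own cost.

**Theorem 5.2.** Consider any randomized procedure of speed $1+\varepsilon$.

(a) On some input, $\mathrm{OPT}_i=L_i=1$ for some $i$, and $\mathrm E[\mathrm{ALG}]\ge n/3$.

(b) There are absolute constants $n_0,\varepsilon_0,c>0$ such that, if $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, then on some input with finite runtimes $\mathrm E[\mathrm{ALG}]\ge c\,n\,\varepsilon^{-1/2}\min_i\mathrm{OPT}_i$.

Both theorems are proved in Appendix A.

## 6 Conclusion

A processor that is $1+\varepsilon$ times faster compensates for not knowing the best configuration, with no training period and no distributional assumption. For fixed $\varepsilon$, the price in total delay is $\Theta(n^2)$ deterministically and $\widetilde\Theta(n)$ with randomization.

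The optimal exponent of $\varepsilon$ against a clairvoyant scheduler remains open, as does the question of whether the factor in Theorem 4.5 can be polynomial in $i$. Our constants are large, we assume free preemption, and we have not evaluated the procedures experimentally.

## A Omitted Proofs

### A.1 Proof of Lemma 3.2

Call $j\in V$ *light* if $f_j\le x$, and let $H$ count the other instances of $V$. The release times in $V$ lie in an interval of length $x$. The given schedule therefore does all its work on the light instances within an interval of length $2x$, so their runtimes sum to at most $2x$.

Suppose the attempt leaves something unsolved. Then it uses exactly $4x$ units of work. Every unsolved instance receives the same amount $y>0$, and no instance receives more. Hence $4x\le2x+yH$. Each unsolved light instance has runtime greater than $y$, so there are at most $2x/y\le H$ of them. In total at most $2H$ instances remain. ∎

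### A.2 Proof of Lemma 3.3

By Fact 2.4, the foreground of the stint accrues cost at most $\mathrm{LAS}_i<\Phi_k$. Let $f_j$ be the delays in the schedule defining $\mathrm{LAS}_i$. Within one stint, each instance takes part in at most one finished attempt per scale. By Lemma 3.2, the total charge is at most
$$2\sum_j\ \sum_{\text{scales }x<f_j}x\ \le\ 4\sum_jf_j\ <\ 4\Phi_k.$$
Neither stopping condition can occur. ∎

### A.3 Proof of Lemma 3.5

The foreground accrues at most $n\Phi_k$ during epoch $k$.

Over the epoch, the background holds at most $nd$ batches of width 1, formed in epochs $k-d+1,\dots,k$. It also holds at most one merged batch, of width $nd$. At each scale $x$ there are thus at most $2nd$ accepted attempts. Each stint discards at most one attempt, so there are at most $3nd$ attempts at scale $x$ in all. They take total time at most $12ndx/\varepsilon$.

During any of these attempts, every batch with unsolved instances has completed all scales below $x$. Consider an unsolved background instance $j$, and let $w_j$ be the width of its batch. Either $a_j>w_jx/2$, or $j$ survived an accepted attempt at scale $x/2$ in this epoch. Let $s_x$ count the survivors of the epoch's accepted attempts at scale $x$. The background is never idle while it holds instances, so its cost is at most
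$$\frac{12nd}{\varepsilon}\sum_xx\Big(|\{j:a_j>w_jx/2\}|+s_{x/2}\Big)\ \le\ \frac{12nd}{\varepsilon}\Big(4\sum_j\frac{a_j}{w_j}+2\sum_xx\,s_x\Big).\tag{2}$$
Here $j$ ranges over the instances held by the background during the epoch.

Accepted charges total at most $4\Phi_k$ per stint, so $\sum_xx\,s_x\le4n\Phi_k$. A width-1 batch formed in epoch $k'$ has total age at most $\Phi_{k'}$. The merged batch has total age at most $C_{k-d}$. Therefore
$$\sum_j\frac{a_j}{w_j}\le2n\Phi_k+\frac{C_{k-d}}{nd}.$$
So (2) is at most $192n^2d\,\Phi_k/\varepsilon+48C_{k-d}/\varepsilon$. Adding the foreground cost proves the lemma. ∎

### A.4 Proof of Theorem 3.4

Let $\alpha=193n^2d/\varepsilon$. We show by induction that $C_k\le4\alpha\Phi_k$. By Lemma 3.5 and the choice of $d$,
$$C_k\le2\alpha\Phi_k+\alpha\Phi_k+\frac{192}{\varepsilon2^d}\,\alpha\Phi_k\le4\alpha\Phi_k.$$
By Lemma 3.3, the procedure never passes the first epoch with $\Phi_k>\mathrm{LAS}_i$. That epoch has $\Phi_k\le2\,\mathrm{LAS}_i$, so $\mathrm{ALG}\le8\alpha\,\mathrm{LAS}_i$. In particular, every instance is solved.

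For the second claim, run Algorithm 1 with parameter $\delta=\varepsilon/3$ on a clock that is $1+\delta$ times faster. This needs speed $(1+\delta)^2\le1+\varepsilon$. The first claim now compares it with the least-attained-service rule at speed $1+\delta$. By Fact 2.3, that rule costs at most $(1+1/\delta)\mathrm{OPT}_i$. ∎

### A.5 Proof of Theorem 5.1

Release $N$ instances at times $0,2,\dots,2N-2$. Simulate the procedure until time $T=8N$ with no run finishing. Some configuration $i$ receives total work $W\le(1+\varepsilon)T/n\le12N/n$. Let $u_j$ be the part of this work spent on instance $j$.

Set $R(i,j)=u_j+1$, and give the other configurations infinite runtimes on these instances. Also release $D=\lceil N/(2\varepsilon)\rceil$ instances at times $T,T+1,\dots$, each with runtime 1 under every configuration. On this input the procedure behaves as simulated until time $T$.

After time $T$, solving any instance takes at least one further unit of work. For $0\le t\le N/(2\varepsilon)$, at least $N+t$ instances have been released by time $T+t$, and at most $(1+\varepsilon)t$ have been solved. At least $N/2$ are therefore waiting, and $\mathrm{ALG}\ge N^2/(4\varepsilon)$.

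Now apply the least-attained-service rule with $i$ to the first $N$ instances. It never idles while work remains, so it finishes them by time $2N+W\le T$. Consider a maximal busy period of length $\ell$ containing $b$ instances, whose values $u_j$ sum to $v$. Then $2(b-1)\le\ell=b+v$, which gives $b\le2+v$ and $\ell\le2+2v$. The period costs at most $b\ell\le8+8v^2$. Each later instance has delay 1. Summing,
$$\mathrm{LAS}_i\le8N+8W^2+D\le1152\,N^2/n^2+8N+D.$$
Also $L_i\le7N+D$. As $N\to\infty$, the lower limit of $\mathrm{ALG}/(\mathrm{LAS}_i+\lambda L_i)$ is at least $n^2/(4608\,\varepsilon)$. ∎

### A.6 Proof of Theorem 5.2

**(a)** Release one instance. Give a uniformly random configuration runtime 1 and the others infinite runtime. The order in which the procedure would bring configurations to one unit of work, if none finished, is independent of this choice. The expected work is thus at least $(n+1)/2$, and the speed is at most $3/2$.

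**(b)** We may assume that the procedure almost surely solves every input with finite runtimes. Let $\Delta=\sqrt\varepsilon\le1/48$, $m=\lfloor n/(32\varepsilon)\rfloor$ and $\mu=3/2-3\Delta/4$. Then $n/64\le m\Delta^2\le n/32$.

Choose $i^*$ uniformly and release $m$ instances at times $0,\mu,\dots,(m-1)\mu$. Given $i^*$, the values $R(i,j)-1$ are independent Bernoulli variables, with mean $1/2-\Delta$ for $i=i^*$ and mean $1/2$ otherwise. Let $T=m\mu+m\Delta/8$ and $D=m/(32\Delta)$. Release $\lceil D\rceil$ more instances at times $T,T+1,\dots$, each with runtime 1 under every configuration.

*The benchmark.* Serve the instances with $i^*$ in order of arrival. For the first $m$ instances, Hoeffding's lemma gives $\mathrm E\,e^{2\Delta(R(i^*,j)-\mu)}\le1$. The unfinished work just before each of the times $\mu,2\mu,\dots,m\mu$ is a maximum of partial sums of these independent increments. By the maximal inequality for supermartingales, it exceeds $z$ with probability at most $e^{-2\Delta z}$.

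Let $\mathcal E$ be the event that this schedule finishes the first $m$ instances by time $T$. Then $\Pr(\mathcal E^c)\le e^{-n/256}$, and
$$\mathrm E[\mathrm{OPT}_{i^*}\mathbf 1_{\mathcal E}]\le m\Big(2+\frac1{2\Delta}\Big)+\lceil D\rceil=O(m/\Delta).\tag{3}$$

*The procedure.* For $j$ among the first $m$ instances, a *probe* of $(i,j)$ occurs when a run of $i$ on $j$ first reaches one unit of work. It reveals the bit $R(i,j)-1$. Order simultaneous probes in a fixed way. Among the first $m$ probes, let $N_i$ count those of configuration $i$, and let $S$ be the sum of the revealed bits.

Write $\mathrm E_i$ for expectation given $i^*=i$, and $\mathrm E_0$ for expectation when all bits are fair. The relative entropy of the latter law of the first $m$ probes with respect to the former is at most $4\Delta^2\mathrm E_0N_i$. Pinsker's inequality [4] gives $\mathrm E_iN_i\le\mathrm E_0N_i+m\Delta\sqrt{2\mathrm E_0N_i}$. Averaging over $i$, for $n\ge4$,
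$$\mathrm EN_{i^*}\le m/n+m\Delta\sqrt{2m/n}\le m/2.$$
Moreover $S=m/2-\Delta N_{i^*}+Z$, where $Z$ is a sum of martingale differences with $\mathrm EZ^2\le m/4$.

The work spent on one of the first $m$ instances is at least the sum of its revealed bits, plus one if it is solved. If $p$ of them are unsolved, then at least $m-p$ probes have occurred, so they have received at least $m+S-2p$ units of work in total. Let $P(t)$ be the number of all unsolved instances at time $T+t$, where $0\le t\le D$. Counting the later instances as well,
$$(1+\varepsilon)(T+t)\ge m+S+t-2P(t).$$
Hence $2P(t)\ge X$, where
$$X=m+S-(1+\varepsilon)T-\varepsilon D=\tfrac58m\Delta-\Delta N_{i^*}-\varepsilon T-\tfrac1{32}m\Delta+Z.$$
Since $\varepsilon T\le m\Delta/32$, we have $\mathrm EX\ge m\Delta/16$. Also $\mathrm EX^2=O(m^2\Delta^2)$. For $n\ge n_0$, Cauchy–Schwarz and the bound on $\Pr(\mathcal E^c)$ give $\mathrm E[X\mathbf 1_{\mathcal E}]\ge m\Delta/32$. Therefore
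$$\mathrm E[\mathrm{ALG}\,\mathbf 1_{\mathcal E}]\ge D\cdot m\Delta/64=m^2/2048.$$
The event $\mathcal E$ depends only on the input. Comparing with (3), some input has ratio $\Omega(m\Delta)=\Omega(n/\sqrt\varepsilon)$. ∎

## B Details of Handling Many Configurations

### B.1 Proof of Lemma 4.2

The case $\rho\ge1$ is immediate, so let $\rho<1$. Let $c_j$ be the completion times in the optimal unit-speed schedule of Fact 2.2. We first show that, for all $\theta>0$ and $u\le v$,
$$\sum\{R_l:R_l\le\theta,\ u\le c_l\le v\}\ \le\ v-u+\theta.\tag{4}$$
At any time, list the started but unfinished instances of runtime at most $\theta$ as $l_1,l_2,\dots$, in the order in which they were started. When $l_{b+1}$ started, its runtime was at most the remaining runtime of $l_b$, and $l_b$ has not been served since. So $l_b$ has received at most $R_{l_b}-R_{l_{b+1}}$ work. The work done on the whole list telescopes to at most $R_{l_1}\le\theta$. Applying this at times approaching $u$ from below proves (4).

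Schedule the kept instances as follows. Make $j$ available at time $c_j$, and always serve the available instance with the smallest total runtime, at speed $(1+\delta)\rho$.

Condition on $j$ being kept, and let $\theta=R_j$. Let $v$ be its new completion time. Let $u\le c_j$ be the earliest time such that instances of runtime at most $\theta$ are served throughout $[u,v]$. Every instance served in this interval became available during it.

Let $\xi_l$ indicate that $l$ is kept, and put $\rho'=(1+\delta/2)\rho$. Enumerate the other instances of runtime at most $\theta$ forward in time from $c_j$, and separately backward, according to the times $c_l$. Let $S^+$ and $S^-$ be the largest partial sums, including the empty sum, of $(\xi_l-\rho')R_l$ in the two enumerations. By (4),
$$(1+\delta)\rho\,(v-u)\le\theta+\rho'(v-u+\theta)+S^++S^-.$$

Take $\eta=\delta/(2\theta)$. Since $e^y-1\le(1+\delta/2)y$ for $0\le y\le\delta/2$, we have $\mathrm E\,e^{\eta(\xi_l-\rho')R_l}\le1$. The maximal inequality gives $\Pr(S^\pm>z)\le e^{-\eta z}$, so $\mathrm ES^\pm\le2\theta/\delta$. It follows that
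$$\tfrac12\delta\rho\,\mathrm E[v-u]\le3\theta+4\theta/\delta\le7\theta/\delta.$$
The expected delay of $j$, given that it is kept, is thus at most $c_j-r_j+14R_j/(\delta^2\rho)$. Multiply by $\rho$ and sum over $j$. ∎

### B.2 Proof of Lemma 4.3

Let $f_j$ be the delays in the given schedule, and order $U$ by $z_j=\max(\tau-r_j,f_j)$. The schedule does all its work on $j$ and the instances preceding it within $[\tau-z_j,\tau+z_j]$. Their runtimes therefore sum to at most $2\sigma z_j$, and
$$Q(U)\le2\sum_j\sum_{l\preceq j}R_l\le4\sigma\sum_jz_j\le4\sigma(A+Y).\qquad∎$$

### B.3 Proof of Lemma 4.4

We use the following result of Audibert and Bubeck [1]. There is an absolute constant $c$ such that, for every $n$ and horizon $H$, some $n$-armed bandit algorithm has expected loss at most that of the best arm plus $c\sqrt{nH}$, on every fixed sequence of losses in $[0,1]$. Let $c_0=(32c)^2$.

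The procedure has a first-in, first-out queue for each *level* $\theta=1,2,4,\dots$. Instances enter at level 1, and the lowest nonempty level has preemptive priority. At each level, number the instances in order of entry. Numbers $2^a,\dots,2^{a+1}-1$ form *group* $a$.

Let $b_a=\lceil c_0n/2^a\rceil$. Group $a$ has its own bandit algorithm, with horizon $H_a=2^ab_a$. Each instance in the group receives $b_a$ rounds, even if an early round solves it. In a round, the chosen configuration is run afresh with captime $\theta$, and the loss is 1 if it times out and 0 otherwise. An instance on which all $b_a$ rounds time out moves to level $2\theta$.

Let $m_\theta$ be the number of instances that ever enter level $\theta$. Their sequence is determined by the random choices at lower levels, so condition on those choices. Pad an incomplete group with zero losses. Since $H_a\ge c_0n$, the regret of group $a$ is at most $H_a/32$.

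Each promoted instance contributes loss $b_a$. Configuration $i$ loses only on instances with $R_j>\theta$. Dividing by $b_a$ and summing over the nonempty groups, whose values $2^a$ total at most $2m_\theta$, gives
$$\mathrm E[m_{2\theta}\mid m_\theta]\le h_U(\theta)+m_\theta/16.\tag{5}$$
As $m_{2\theta}\le m_\theta$, it follows that
$$\mathrm E[m_{2\theta}^2]\le\mathrm E\big[m_\theta h_U(\theta)+m_\theta^2/16\big]\le4h_U(\theta)^2+\mathrm E[m_\theta^2]/8.\tag{6}$$
Runtimes are at least 1, so $m_1\le L$ and $m_1^2\le Q(U)$. Also $\sum_\theta\theta h_U(\theta)\le2L$ and $\sum_\theta\theta h_U(\theta)^2\le2Q(U)$. Multiplying (5) and (6) by $2\theta$ and summing over any initial range of levels yields
$$\sum_\theta\theta\,\mathrm E[m_\theta]=O(L),\qquad\sum_\theta\theta\,\mathrm E[m_\theta^2]=O(Q(U)).$$

If $m_\theta\ge1$, the number of rounds at level $\theta$ is at most $2m_\theta+c_0n(1+\log m_\theta)=O(m_\theta+n\log n)$. While this level is being served, all lower levels are empty, so at most $m_\theta$ instances are waiting. The cost is therefore at most $\sum_\theta\theta\,m_\theta\cdot O(m_\theta+n\log n)$. Taking expectations completes the proof. ∎

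### B.4 Proof of Theorem 4.1

Let $\delta=\varepsilon/8$ and $M=1+\lceil\ln n/\ln(1+\delta)\rceil$. Let $g=c_1/\varepsilon^2$, where $c_1$ is a large absolute constant.

**Algorithm 2.** For epochs $t=0,1,\dots$, put $Z=Z_t=g^t$ and $B=Z/M^2$.

1. Declare every configuration alive. Start a new background and hand it all unsolved instances. The background consists of two independent copies of the procedure of Lemma 4.4, each at speed $\varepsilon/4$. Both receive every instance handed over, and each ignores the other's results.
2. Run the foreground in *phases*. If $k$ configurations are alive when a phase starts, each gets an empty *lane* of speed $(1+\delta)^3/k$. The lane applies the least-attained-service rule with its own configuration. Each arrival is sent to the lane of a uniformly random living configuration.
3. When a lane has accrued cost $B/k$, its configuration dies and its unsolved instances go to the background. When fewer than $k/(1+\delta)$ configurations are alive, the phase ends and all lanes hand over their unsolved instances.
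4. The epoch ends when every configuration is dead, or when the total cost since time zero reaches $gZ$.

The total speed is $(1+\delta)^3+\varepsilon/2\le1+\varepsilon$. An epoch has at most $M$ phases. Define
$$G=\mathrm{OPT}+nL/\delta^2,\qquad\Gamma=252\,M^3G/\delta.$$

**Claim B.1.** If $Z\ge\Gamma$, then given the history at its start, the epoch ends with probability at most $\Gamma/Z+1/(4g)$.

*Proof.* Consider the epoch without the cost limit in step 4. Its foreground is then independent of its background. The actual epoch can end only if, in this version, configuration $i$ dies or the total cost reaches $gZ$.

Fix a phase with $k$ lanes, and put $\rho=(1+\delta)/k$. Each arrival goes to a given lane with conditional probability at most $\rho$. The lane's instances can therefore be coupled to form a subset of an independent sample of rate $\min(\rho,1)$.

For each lane, let $Y$ be the optimal cost of its instances *under configuration $i$*, at speed $\sigma=(1+\delta)\rho\le2/k$. By Lemma 4.2, conditional on the history at the start of the phase,
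$$\mathrm E[Y]\le14G/k.\tag{7}$$

The lane of $i$ has speed $(1+\delta)\sigma$, so by Fact 2.3 it accrues at most $2Y/\delta$. Markov's inequality and a union bound over phases show that $i$ dies with probability at most $28M^3G/(\delta Z)$.

Let $U$ be the set of all instances handed to the background in this epoch. Those handed over in step 1 have total age at most $Z$. By Lemma 4.3, their value of $Q$ is at most $4(Z+\mathrm{OPT})$. Those handed over by one lane have total age at most $B/k$, so their value of $Q$ is at most $(8/k)(B/k+Y)$. Apply (1) over the lanes of a phase, then over phases, and then to the two parts of $U$. This gives
$$Q(U)\le24Z+8\,\mathrm{OPT}+\Xi,\qquad\Xi=16M\sum_{\text{phases}}\ \sum_{\text{lanes}}Y.$$
By (7), $\Pr(\Xi>Z)\le224M^2G/Z$. With probability at least $1-\Gamma/Z$, then, $i$ survives and $\Xi\le Z$.

Condition on any such outcome of the foreground. This fixes $U$ and the times at which its instances are handed over. Since $Z\ge\Gamma$, we have $Q(U)+nL\log n=O(Z)$. By Lemma 4.4, each background copy has expected cost at most $c_2Z/\varepsilon$, for an absolute constant $c_2$ that does not depend on $c_1$.

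The cost before the epoch is at most $Z$, and the foreground adds at most $MB\le Z$. The background adds at most the smaller of the costs of its two copies. To reach $gZ$, both copies must therefore cost at least $(g-2)Z$. By independence and Markov's inequality, this has probability at most
$$\left(\frac{c_2}{\varepsilon(g-2)}\right)^2\le\frac1{4g},$$
provided that $c_1$ is large enough. ∎

If $t$ is the last epoch, then $\mathrm{ALG}\le Z_{t+1}$. Hence
$$\mathrm E[\mathrm{ALG}]\le\sum_tZ_{t+1}\Pr(\text{epoch }t\text{ begins}).$$
Let $t_0$ be the first index with $Z_{t_0}\ge4\Gamma$, so that $Z_{t_0}<4g\Gamma$. The terms with $t\le t_0$ sum to at most $8g^2\Gamma$. By Claim B.1, the next term is at most
$$g^2Z_{t_0}\left(\frac{\Gamma}{Z_{t_0}}+\frac1{4g}\right)\le2g^2\Gamma.$$
Every epoch after $t_0$ ends with conditional probability at most $1/(2g)$, so each further term is at most half the preceding one. Thus
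$$\mathrm E[\mathrm{ALG}]\le12g^2\Gamma=O(\varepsilon^{-8}\log^3n)\,G.\qquad∎$$

### B.5 Proof of Theorem 4.5

For $\ell\ge0$, let $\mathcal A_\ell$ be the rescaled procedure of Theorem 3.4, at speed $1+\varepsilon/2$, on the first $n_\ell=2^{2^\ell}$ configurations. Let $\gamma_\ell=O(n_\ell^2/\varepsilon^3)$ be its guarantee.

Proceed in *stages* $t=1,2,\dots$. Let $C_t$ be the cost accrued by the end of stage $t$, or in total if that stage never ends, and set $C_0=0$. In stage $t$, let $2^\ell$ be the largest power of two dividing $t$, and give new arrivals to a fresh copy of $\mathcal A_\ell$. The stage ends when this copy has accrued cost $C_{t-1}+1$.

Meanwhile, the instances left from earlier stages share speed $\varepsilon/2$ equally. Each of them gives a fraction $1/(i(i+1))$ of its share to configuration $i$, for every $i$.

Fix $i$. In stage $t$, each leftover instance $j$ needs at most $i(i+1)R(i,j)$ work. Their ages at the start of the stage sum to at most $C_{t-1}$. By Lemma 4.3, they accrue at most $8i(i+1)(C_{t-1}+\mathrm{OPT}_i)/\varepsilon$ during the stage. Therefore
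$$C_t+\mathrm{OPT}_i\le K\,(C_{t-1}+\mathrm{OPT}_i),\qquad K=18i^2/\varepsilon.$$

Let $\ell$ be the least index with $n_\ell\ge i$. By Fact 2.4, a stage that uses $\mathcal A_\ell$ and starts with $C_{t-1}\ge\gamma_\ell\mathrm{OPT}_i$ never ends. Such a stage occurs within $2^{\ell+1}$ stages after the one in which this threshold is first reached, unless an earlier stage never ends. In either case,
$$\mathrm{ALG}\le K^{2^{\ell+1}+1}(\gamma_\ell+1)\,\mathrm{OPT}_i.$$
Since $n_\ell\le(2i)^2$ and $2^\ell\le2\log2i$, this is the stated bound. ∎
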